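\documentclass[a4paper,12pt]{amsart}
\usepackage[a4paper,hscale=0.8,vscale=0.78,centering]{geometry}
\usepackage{amsmath,amssymb,mathtools,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathcal P_2(\mathbb R^d)}
\newcommand{\W}{\mathcal W}
\newcommand{\TT}{\mathcal T}
\newcommand{\dF}{\frac{\delta F}{\delta\mu}}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[Sharp acceleration exponents on the Wasserstein space]{Sharp acceleration exponents for entropy-regularized flat-convex optimization on the Wasserstein space}
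\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many evaluations of the flat derivative of $F$ are needed to minimize $F+\sigma\KL(\cdot|\rho)$. We assume that $F$ is flat convex, that its Wasserstein gradient is $L$-Lipschitz, and that the Gibbs measures of averages of flat derivatives satisfy a logarithmic Sobolev inequality (LSI) with constant $\alpha$. The known rates for proximal descent schemes give a complexity linear in $\kappa=L/(\sigma\alpha)$. We prove that, under the usual Lipschitz condition in $\W_2$, the optimal dimension-free exponent of $\kappa$ is $2/3$. An accelerated scheme converges linearly with factor $1-(4\kappa)^{-2/3}$, without geodesic convexity. Conversely, for every $\delta>0$ and large $\kappa$, there are problems, in high dimension and at low temperature, on which no randomized first-order method is guaranteed to halve the error in $\kappa^{2/3-\delta}$ evaluations. Thus Nesterov's square-root rate is unattainable, although the problem is convex. The optimal exponent is $r/(r+1)$ under a Lipschitz condition in $\W_r$, $1\le r\le2$, and it is $1$ under a mean-square Lipschitz condition. The main step is the construction of hard non-convex potentials, indexed by the leaves of a tree, all of whose averages satisfy the LSI.
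\end{abstract}

\maketitle

\section{Introduction}
The subject of this paper is the mean-field optimization problem
\begin{equation}\label{eq:problem}
\min_{\mu\in\PP}F^\sigma(\mu),\qquad F^\sigma(\mu)\coloneqq F(\mu)+\sigma\KL(\mu|\rho),
\end{equation}
where $\sigma>0$, $\rho\in\PP$, and $F$ is flat convex, that is, convex along mixtures. Two-layer mean-field neural networks and kernel discrepancies give examples in which $F$ is flat convex but not geodesically convex.

Lascu, Majka, \v Si\v ska and Szpruch \cite{LMSS} proved that proximal descent schemes for \eqref{eq:problem} converge linearly. Their result extends the continuous-time analysis of \cite{NWS,Chizat}. Suppose that $\rho$ is log-concave, that the Wasserstein gradient of $F$ is $L$-Lipschitz, and that the proximal Gibbs measures $\Phi_\sigma[\mu]\propto\exp(-\sigma^{-1}\dF(\mu,\cdot))\rho$ satisfy the LSI with constant $\alpha$. Their prox-linear and proximal gradient schemes evaluate $\dF$ once per step. For a suitable step size, each step multiplies the error by at most $1-c/\kappa$, where $c>0$ is an absolute constant and
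\[
\kappa\coloneqq\frac{L}{\sigma\alpha}.
\]

Can this dependence on $\kappa$ be improved? In a Hilbert space, Nesterov's method replaces $\kappa$ by $\sqrt\kappa$ for strongly convex functions, whereas no improvement is possible under a Polyak--\L ojasiewicz (P\L) inequality alone \cite{YFL}. Problem \eqref{eq:problem} has features of both cases. It is convex in the flat geometry, while its smoothness and its P\L{} inequality belong to the transport geometry. We show that, when the LSI also holds for averages of the potentials $\dF(\mu,\cdot)$, the optimal exponent is $2/3$.

\subsection{An accelerated scheme}
For a potential $g$, let $\pi_g\propto e^{-g/\sigma}\rho$. Given $\mu^0$ and $\theta\in(0,1)$, put $g^0=\dF(\mu^0,\cdot)$, write $\pi^n=\pi_{g^n}$, and iterate
\begin{equation}\label{eq:scheme}
\begin{aligned}
\nu^n&=(1-\theta)\mu^n+\theta\pi^n,\\
g^{n+1}&=(1-\theta)g^n+\theta\dF(\nu^n,\cdot),\\
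\mu^{n+1}&=(1-\theta)\mu^n+\theta\pi^{n+1}.
\end{aligned}
\end{equation}
This is accelerated dual averaging \cite{Nesterov,Tseng,GN18} in the flat geometry. Each step uses one flat derivative and one Gibbs measure, and no optimal transport problem has to be solved.

\subsection{Connection between the two geometries}
The measures $\nu^n$ and $\mu^{n+1}$ differ by $\theta(\pi^{n+1}-\pi^n)$. In a normed space, the error made by linearizing $F$ at $\nu^n$ would be of order $\theta^2$, which allows $\theta\asymp\kappa^{-1/2}$. However, moving a mass $\theta$ over a unit distance costs $\theta$ in $\W_1$ and $\sqrt\theta$ in $\W_2$. The linearization error is controlled by the product of these distances. It is therefore of order $\theta^{3/2}$, which leads to $\theta\asymp\kappa^{-2/3}$.

One might hope to recover the square root by combining mixtures with transport steps, or by using more of the LSI than the Talagrand inequality. Our main result is that this cannot be done.

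\subsection{Our contribution}
We work under flat convexity and the LSI for averaged potentials (Assumptions \ref{ass:convex} and \ref{ass:lsi}).
\begin{itemize}
\item In Theorem \ref{thm:upper} we prove that \eqref{eq:scheme} converges linearly with factor $1-(4\kappa)^{-2/3}$ under the $\W_2$-Lipschitz condition of \cite{LMSS}.
\item In Theorem \ref{thm:lower} we prove that no randomized first-order method has a dimension-free guarantee with a smaller exponent. The method may query arbitrary measures, receives the entire function $\dF(\mu,\cdot)$, and has unlimited computing power. The hard problems satisfy all the assumptions of \cite{LMSS}.
\item The same two theorems identify the optimal exponent as $r/(r+1)$ under a $\W_r$-Lipschitz condition, $1\le r\le2$, and as $1$ under a mean-square Lipschitz condition. Thus the amount of acceleration available depends on which of the customary smoothness conditions is imposed.
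\item In Proposition \ref{prop:quadratic} we show that, for quadratic $F$, the assumptions of \cite{LMSS} alone give the factor $1-(4\kappa)^{-1/2}$.
\end{itemize}

\subsection{Related works}
Accelerated proximal gradient methods on the Wasserstein space were recently obtained in \cite{Ushiyama,Nylof}, and acceleration in continuous time in \cite{Monmarche}. These results rely on convexity along transport interpolations. For flat-convex problems, schemes based on Gibbs measures include particle dual averaging \cite{PDA} and entropic fictitious play \cite{CRW}. Accelerated Bregman methods under smoothness in total variation are studied in \cite{ChizatMeasures}. The proof of Theorem \ref{thm:upper} is an estimate sequence argument, and the power $\theta^{3/2}$ plays the role of the triangle scaling exponent of \cite{HRX}.

We know of no earlier lower bound for this class beyond the order $\sqrt\kappa$, which is inherited from Euclidean problems through functions of the mean. The bounds for P\L{} functions \cite{YFL} and for sampling under an LSI \cite{ZS} count pointwise queries to a fixed potential. They concern linear $F$, for which a single query suffices in our model. The impossibility of acceleration under relative smoothness \cite{DTAB} is related in spirit, but there the regularizer is chosen adversarially.

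Our construction starts from the maximum of hidden affine functions of Nemirovski and Yudin \cite{NY}, smoothed in the spirit of \cite{GuzmanNemirovski}. Unbounded queries are handled by a soft projection, as in \cite{CDHS}. The passage from a P\L{} inequality to an LSI at low temperature is due to Chewi and Stromme \cite{CS}; we prove the uniform version that we need. The new ingredients are a tree of multiplicative gates and the P\L{} inequality for all averages of the resulting potentials.

\section{Preliminaries and assumptions}
\subsection{Notation}
We write $\W_r$ for the $r$-Wasserstein distance and $\osc g=\sup g-\inf g$. As in \cite[Definition C.1]{LMSS}, $F\in\mathcal C^1$ means that $F$ has a jointly continuous flat derivative $\dF$ of at most quadratic growth in $x$, uniformly in $\mu$. Additive constants in potentials play no role. We set $\nabla_\mu F(\mu)=\nabla\dF(\mu,\cdot)$.

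A probability measure $\pi$ satisfies the LSI with constant $\alpha$ if $\Ent_\pi(f^2)\le\frac2\alpha\int|\nabla f|^2\dd\pi$ for all bounded Lipschitz $f$. This implies Talagrand's inequality \cite{OV,BGL}
\begin{equation}\label{eq:T2}
\W_2^2(\mu,\pi)\le\frac2\alpha\KL(\mu|\pi),\qquad\mu\in\PP.
\end{equation}

\begin{assumption}[Flat convexity]\label{ass:convex}
The function $F\in\mathcal C^1$ is bounded below and convex along mixtures, and $\dF(\mu,\cdot)$ is continuously differentiable for every $\mu$.
\end{assumption}

\begin{assumption}[LSI for averaged potentials]\label{ass:lsi}
For every finite convex combination $g$ of functions $\dF(\mu,\cdot)$, $\mu\in\PP$, the measure $\pi_g$ is well defined and satisfies the LSI with constant $\alpha>0$.
\end{assumption}

\begin{remark}
The uniform LSI of \cite{LMSS} asks this only for $g=\dF(\mu,\cdot)$. The three sufficient conditions in \cite[Remark 2.7]{LMSS} are a uniform bound on $g$, a uniform Lipschitz bound, and uniform lower bounds on $x\cdot\nabla g$ and $\nabla^2g$. Each is preserved by convex combinations, so it verifies Assumption \ref{ass:lsi} with the same constant.
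\end{remark}

We impose one of the following two smoothness conditions.

\begin{assumption}[$\W_r$-Lipschitz gradient]\label{ass:lip}
For some $r\in[1,2]$ and all $\mu,\mu',x,x'$,
\[
|\nabla_\mu F(\mu')(x')-\nabla_\mu F(\mu)(x)|\le L\big(|x'-x|+\W_r(\mu',\mu)\big).
\]
\end{assumption}

\begin{assumption}[Mean-square Lipschitz gradient]\label{ass:ms}
Every map $\nabla_\mu F(\mu)$ is $L$-Lipschitz, and for all $X\sim\mu$ and $X'\sim\mu'$ on a common probability space,
\[
\|\nabla_\mu F(\mu')(X')-\nabla_\mu F(\mu)(X)\|_{L^2}\le L\|X'-X\|_{L^2}.
\]
\end{assumption}

Assumption \ref{ass:lip} with $r=2$ is \cite[Assumption 2.4]{LMSS}. Increasing $L$ if necessary, we assume $\kappa\ge1$. We denote the error and its upper bound in the entropy sandwich lemma \cite{NWS,Chizat} by
\[
\mathcal E(\mu)\coloneqq F^\sigma(\mu)-\inf F^\sigma\ \le\ \mathcal G(\mu)\coloneqq\sigma\KL(\mu|\Phi_\sigma[\mu]).
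\]

\begin{definition}[First-order method]\label{def:method}
A first-order method with $n$ evaluations knows $d,\rho,\sigma,L,\alpha$. It successively chooses $\mu_1,\dots,\mu_{n+1}\in\PP$, as measurable functions of a random seed and of the previous answers. For $k\le n$, the answer to $\mu_k$ consists of the value $F(\mu_k)$ and the function $\dF(\mu_k,\cdot)$. The output is $\mu_{n+1}$.
\end{definition}

This definition covers \eqref{eq:scheme} and the prox-linear and proximal gradient schemes of \cite{LMSS}. It allows any combination of mixtures, pushforwards, diffusion steps, momentum, and JKO steps of arbitrary size for linearized energies. It does not cover the proximal point scheme, whose steps are implicit in $F$.

\section{Main results}
We first state the convergence result.

\begin{theorem}[Accelerated linear convergence]\label{thm:upper}
Let Assumptions \ref{ass:convex} and \ref{ass:lsi} hold, and let $\mu^0\in\PP$ satisfy $\KL(\mu^0|\rho)<\infty$.
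\begin{enumerate}
\item Under Assumption \ref{ass:lip}, the scheme \eqref{eq:scheme} with $\theta=(4\kappa)^{-r/(r+1)}$ satisfies
\[
\mathcal E(\mu^n)\le(1-\theta)^n\mathcal G(\mu^0)\le12\kappa^2(1-\theta)^n\mathcal E(\mu^0),\qquad n\ge0.
\]
\item Under Assumption \ref{ass:ms}, the scheme \eqref{eq:scheme} with $\theta=(5\kappa)^{-1}$, and with its first line replaced by $\nu^n=\pi^n$, satisfies $\mathcal E(\mu^n)\le(1-\theta)^n\mathcal G(\mu^0)$.
\end{enumerate}
\end{theorem}

A minimizer $\mu_\sigma^*$ satisfies $\mu_\sigma^*=\Phi_\sigma[\mu_\sigma^*]$ and $\sigma\KL(\cdot|\mu_\sigma^*)\le\mathcal E$; see \cite[Proposition A.3, Lemma A.4]{LMSS}. Together with \eqref{eq:T2}, this gives the following.

\begin{corollary}[Convergence in $\KL$ and $\W_2^2$]
In either case of Theorem \ref{thm:upper}, if $\mu_\sigma^*$ minimizes $F^\sigma$, then
\[
\frac\alpha2\W_2^2(\mu^n,\mu_\sigma^*)\le\KL(\mu^n|\mu_\sigma^*)\le\frac1\sigma(1-\theta)^n\mathcal G(\mu^0).
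\]
\end{corollary}

Our main theorem shows that all these exponents are optimal.

\begin{theorem}[Lower bound for all first-order methods]\label{thm:lower}
Choose either Assumption \ref{ass:lip}, and put $\gamma=r/(r+1)$, or Assumption \ref{ass:ms}, and put $\gamma=1$. For every $\delta>0$ and all sufficiently large $\kappa$, there exist $d,\sigma,L,\alpha$ with $L/(\sigma\alpha)=\kappa$, a strongly log-concave $\rho$ with a smooth positive density, and a finite family $\mathcal F$ of bounded functions on $\PP$, with the following properties.
\begin{enumerate}
\item Every $F\in\mathcal F$ satisfies Assumptions \ref{ass:convex}, \ref{ass:lsi} and the chosen smoothness assumption.
\item For every first-order method with $n\le\kappa^{\gamma-\delta}$ evaluations, there is $F\in\mathcal F$ such that, with probability at least $3/4$,
\[
\mathcal E(\mu_{n+1})>\tfrac12\mathcal G(\rho)\ge\tfrac12\mathcal E(\rho).
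\]
\end{enumerate}
\end{theorem}

Consequently, the worst-case number of evaluations needed to bring the error down to $\frac12\mathcal G(\rho)$ is $\kappa^{\gamma+o(1)}$. Under the assumptions of \cite{LMSS}, no first-order method can guarantee an error $C\kappa^C(1-c\kappa^{-\gamma'})^n\mathcal E(\rho)$ after $n$ evaluations, with absolute constants $c,C>0$ and $\gamma'<2/3$.

\begin{remark}[Scope]
We count evaluations of $\dF$, not the cost of sampling Gibbs measures or of computing JKO steps. In Theorem \ref{thm:lower}, $d$ is large and $\sigma$ is small, depending on $\kappa$. The theorem makes no claim about a fixed dimension or about the asymptotic rate on a fixed problem. If the LSI is assumed only for the measures $\Phi_\sigma[\mu]$, as in \cite{LMSS}, the lower bound still applies. The optimal exponent for that larger class lies in $[2/3,1]$, and we do not determine it.
\end{remark}

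\section{Quadratic energies}
The square loss of a two-layer mean-field network and the squared maximum mean discrepancy both have the form
\begin{equation}\label{eq:quadratic}
F(\mu)=\int v\dd\mu+\frac12\iint k(x,y)\,\mu(\mathrm dx)\mu(\mathrm dy),
\end{equation}
with $k$ symmetric and positive semidefinite. For these energies no additional hypothesis is needed.

\begin{proposition}\label{prop:quadratic}
Let $F$ have the form \eqref{eq:quadratic} and satisfy Assumption \ref{ass:convex} and Assumption \ref{ass:lip} with $r=2$. Suppose that every $\Phi_\sigma[\mu]$ satisfies the LSI with constant $\alpha$. Then the conclusion of Theorem \ref{thm:upper}(1) holds with $\theta=(4\kappa)^{-1/2}$.
\end{proposition}
\begin{proof}
Up to a constant, $\dF(\mu,\cdot)$ is affine in $\mu$, so Assumption \ref{ass:lsi} holds. Applied to Dirac masses, Assumption \ref{ass:lip} shows that $k(\cdot,y)-k(\cdot,y')$ is $L|y-y'|$-Lipschitz. Integrating against a coupling of $\mu$ and $\mu'$ gives Assumption \ref{ass:lip} with $r=1$.
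\end{proof}

\section{Proof of Theorem \ref{thm:upper}}
Put
\[
\mathcal B(\mu,\nu)=F(\mu)-F(\nu)-\int\dF(\nu,\cdot)\dd(\mu-\nu)\ge0,\qquad\ell_\nu=F^\sigma-\mathcal B(\cdot,\nu).
\]
The function $\ell_\nu$ is the sum of an affine function and $\sigma\KL(\cdot|\rho)$. Define $\Psi_0=\ell_{\mu^0}$ and $\Psi_{n+1}=(1-\theta)\Psi_n+\theta\ell_{\nu^n}$. Then $\Psi_n\le F^\sigma$, and the Gibbs variational identity gives
\[
\Psi_n=\Psi_n^*+\sigma\KL(\cdot|\pi^n),\qquad\Psi_n^*\coloneqq\min\Psi_n.
\]
Here $\pi^n\in\PP$ by the LSI, and $\KL(\pi^n|\rho)<\infty$ by the quadratic growth of $g^n$. The numbers $e_n=F^\sigma(\mu^n)-\Psi_n^*$ satisfy $e_n\ge\mathcal E(\mu^n)$ and $e_0=\mathcal G(\mu^0)$. Evaluating $\Psi_{n+1}$ at $\pi^{n+1}$ yields
\begin{equation}\label{eq:dual}
\Psi_{n+1}^*=(1-\theta)\big(\Psi_n^*+\sigma\KL(\pi^{n+1}|\pi^n)\big)+\theta\ell_{\nu^n}(\pi^{n+1}).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:upper}(1)]
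Let $\nu=(1-t)\mu+t\pi$, $\nu'=(1-t)\mu+t\pi'$ and $\nu_s=\nu+s(\nu'-\nu)$. Leaving the common mass in place gives $\W_r(\nu_s,\nu)\le(st)^{1/r}\W_r(\pi',\pi)$. The function $\dF(\nu_s,\cdot)-\dF(\nu,\cdot)$ is $L\W_r(\nu_s,\nu)$-Lipschitz. Hence
\begin{equation}\label{eq:scaling}
\mathcal B(\nu',\nu)=t\int_0^1\!\!\int\Big(\dF(\nu_s,\cdot)-\dF(\nu,\cdot)\Big)\dd(\pi'-\pi)\dd s
\le\frac23Lt^{1+1/r}\W_2^2(\pi',\pi).
\end{equation}
By \eqref{eq:T2} and the choice of $\theta$, it follows that $\mathcal B(\mu^{n+1},\nu^n)\le\frac\sigma3\KL(\pi^{n+1}|\pi^n)$. Convexity of $\ell_{\nu^n}$ gives
\[
F^\sigma(\mu^{n+1})\le(1-\theta)F^\sigma(\mu^n)+\theta\ell_{\nu^n}(\pi^{n+1})+\mathcal B(\mu^{n+1},\nu^n).
\]
Subtracting \eqref{eq:dual} and using $\theta\le1/2$, we obtain $e_{n+1}\le(1-\theta)e_n$.

It remains to compare $\mathcal G(\mu^0)$ with $\mathcal E(\mu^0)$. Convexity of $\ell_{\mu^0}$, \eqref{eq:scaling} and \eqref{eq:T2} give
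\[
F^\sigma\big((1-t)\mu^0+t\pi^0\big)\le F^\sigma(\mu^0)-\big(t-\tfrac43\kappa t^{3/2}\big)\mathcal G(\mu^0).
\]
The choice $t=(2\kappa)^{-2}$ yields $\mathcal G(\mu^0)\le12\kappa^2\mathcal E(\mu^0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}(2)]
Let $(X,X')$ be an optimal coupling of $\mu$ and $\mu'$. Expanding $\dF(\mu,\cdot)$ at $X$ and $\dF(\mu',\cdot)$ at $X'$, we find
\begin{align*}
\mathcal B(\mu',\mu)+\mathcal B(\mu,\mu')
&\le\mathbb E\big[(\nabla_\mu F(\mu')(X')-\nabla_\mu F(\mu)(X))\cdot(X'-X)+L|X'-X|^2\big]\\
&\le2L\W_2^2(\mu',\mu).
\end{align*}
Thus $\mathcal B(\pi^{n+1},\pi^n)\le4\kappa\sigma\KL(\pi^{n+1}|\pi^n)$. By convexity of $F^\sigma$,
\[
F^\sigma(\mu^{n+1})\le(1-\theta)F^\sigma(\mu^n)+\theta\ell_{\pi^n}(\pi^{n+1})+\theta\mathcal B(\pi^{n+1},\pi^n).
\]
Since $4\kappa\theta\le1-\theta$, subtracting \eqref{eq:dual} again gives $e_{n+1}\le(1-\theta)e_n$.
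\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}
The hard function is a smoothed maximum of $T$ linear functionals, one for each leaf of a tree. A query reveals at most one new leaf. Every node carries a gate, and a closed gate attenuates everything below it. This keeps the gradients of the unrevealed potentials small where the queried measure has its mass, which is what $\W_2$-smoothness requires. On the other hand, each leaf pushes open the gates of its ancestors and of their left siblings. This prevents averages of the potentials from having nearly critical points away from their minimum.

\subsection{The hard instances}
Fix an integer $D\ge1$, and let $B$ be an integer that is sufficiently large depending on $D$. We write
\[
X\lesssim Y\quad\text{if}\quad X\le C_DB^{c_0}Y,
\]
where $C_D$ depends only on $D$ and \emph{$c_0$ is an absolute constant}. In particular, $(\log B)^{4D}\lesssim1$.

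Let $\TT$ be the set of words of length $1,\dots,D$ in the alphabet $\{1,\dots,B\}$. The root $\emptyset$ is not in $\TT$. A word $a$ has length $|a|$, last letter $i(a)$ and parent $a^-$. We write $c\preceq a$ if $c$ is a prefix of $a$, and $c\prec a$ if it is a proper prefix. The $T=B^D$ words of length $D$ are the leaves, ordered lexicographically. There are $m_a=B^{D-|a|}$ leaves below $a$. For a vector $p$ indexed by the leaves, put
\[
p_a=\sum_{\text{leaves }j\succeq a}p_j,\qquad p_{\ge a}=\sum_{i\ge i(a)}p_{a^-i}.
\]
We use the constants
\[
K=5+\log(1+B^3),\qquad\Lambda=16D^2K,\qquad\beta=\frac1{2B\Lambda},\qquad\epsilon=\frac1{2B^3}\le\frac\beta2.
\]

Choose a smooth $\chi:\R\to\R$ that is constant on $(-\infty,-\epsilon]$, equals the identity on $[-\epsilon/2,1/2]$, and equals $1$ on $[2,\infty)$. We require $0\le\chi'\le1$ and $|\chi''|\le4/\epsilon$ everywhere, and $-2\le\chi''\le0$ on $[-\epsilon/2,\infty)$. Set
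\[
z=\beta+(1-\beta)\chi,\qquad\psi=\log(1+B^3\chi).
\]
Both functions are concave on $[-\epsilon/2,\infty)$, with $z(0)=\beta$ and $\psi(0)=0$. Moreover,
\begin{equation}\label{eq:gates}
\begin{gathered}
\frac\beta2\le z\le1,\qquad-1\le\psi\le K-5,\qquad|\zeta z'(\zeta)|\le z(\zeta),\qquad|\zeta\psi'(\zeta)|\le1,\\
\psi'(\zeta)=\frac1{B^{-3}+\zeta}\ge\frac1{2z(\zeta)}\quad\text{for }\zeta\in[-\epsilon/2,1/2].
\end{gathered}
\end{equation}
For $\xi\in\R^\TT$, define recursively
\begin{equation}\label{eq:u}
u_\emptyset=1,\qquad\zeta_a=\frac{\xi_a}{\sqrt{m_au_{a^-}}},\qquad u_a=u_{a^-}z(\zeta_a).
\end{equation}
The map $\xi\mapsto\zeta$ is a diffeomorphism of $\R^\TT$. The numbers $u_a$ are non-increasing along branches, and $1\le1/u_a\le(2/\beta)^D\lesssim T$. For a probability vector $p$ on the leaves, let
\begin{equation}\label{eq:H}
H_p(\xi)=\sum_{a\in\TT}u_{a^-}\Big[\Big(K-\frac{3i(a)}B\Big)p_a-\frac{p_a^2}{2B}-\frac{p_{\ge a}}B\psi(\zeta_a)\Big]-\Lambda\sum_{\text{leaves }j}p_ju_j.
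\end{equation}
Since $\sum_ap_a=D$ and $\sum_ap_{\ge a}\le BD$, we have $\osc H_p\le\Lambda+3DK\le\frac54\Lambda$. By Lemma \ref{lem:derivatives} below, $H_p$ and its partial derivatives in $p$ are Lipschitz in $\xi$, uniformly in $p$. Fix $R\ge2\sqrt{DT}$ such that, for all $p$,
\begin{equation}\label{eq:R}
T\|\nabla H_p\|_\infty\le R/2,\qquad T\osc H_p\le R^2/2.
\end{equation}

We now hide the coordinates. For a large integer $N$, identify $\R^d$ with $\R^{\TT\times\{1,\dots,N\}}$. The map $\varrho(x)=2R\,\chi(|x|/2R)\,x/|x|$ is the identity on $\{|x|\le R\}$. It is $1$-Lipschitz, satisfies $|\varrho|\le2R$, and has second derivative bounded by an absolute constant. For $\iota:\TT\to\{1,\dots,N\}$, put $\xi^\iota(x)=(\varrho(x)_{a,\iota(a)})_{a\in\TT}$ and
\begin{equation}\label{eq:F}
F_\iota(\mu)=T\max_p\int H_p(\xi^\iota(x))\,\mu(\mathrm dx).
\end{equation}
The integral is strictly concave in $p$, so there is a unique maximizer $p(\mu)$. It depends continuously on finitely many integrals of bounded smooth functions. Thus $F_\iota$ is bounded and flat convex. By Danskin's theorem it satisfies Assumption \ref{ass:convex}, with flat derivative $TH_{p(\mu)}\circ\xi^\iota$ up to a constant.

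Finally, let $w$ be a smooth convex function that vanishes on $[0,\infty)$ and has slope $-R$ on $(-\infty,-\epsilon_0]$, where $\epsilon_0=\frac\epsilon2(\beta/2)^{D/2}$. The reference measure does not depend on $\iota$:
\[
\rho\propto e^{-U/\sigma},\qquad U(x)=\sum_{i=1}^d\Big(\frac{x_i^2}2+w(x_i)\Big).
\]

The next two propositions are proved in Sections \ref{sec:smooth} and \ref{sec:PL}. Their constants do not depend on $N$ or $\iota$.

\begin{proposition}[Smoothness]\label{prop:smooth}
For each $r\in[1,2]$, $F_\iota$ satisfies Assumption \ref{ass:lip} with $L\lesssim T^{1+1/r}$. It satisfies Assumption \ref{ass:ms} with $L\lesssim T$.
\end{proposition}

\begin{proposition}[P\L{} inequality for all averages]\label{prop:PL}
There is $\lambda>0$ with $1/\lambda\lesssim1$ such that, for every convex combination $g$ of the functions $TH_p\circ\xi^\iota$, the potential $W=U+g$ has a unique minimizer and satisfies
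\[
|\nabla W|^2\ge2\lambda(W-\min W)\quad\text{on }\R^d.
\]
\end{proposition}

\subsection{A query reveals at most one new leaf}
Let $\mathcal N_k\subset\TT$ consist of the first $k$ leaves and their prefixes. If $p$ is supported on the first $k$ leaves, then $H_p$ depends only on $(\xi_a)_{a\in\mathcal N_k}$. Given $\eta>0$, we call $\mu$ \emph{$k$-fresh} if
\[
\int\sum_{a\notin\mathcal N_k}\xi_a^\iota(x)^2\,\mu(\mathrm dx)\le\eta^2.
\]

\begin{lemma}\label{lem:hide}
There is $\eta>0$, independent of $N$ and $\iota$, such that for $0\le k<T$ and every $k$-fresh $\mu$, the vector $p(\mu)$ is supported on the first $k+1$ leaves and $F_\iota(\mu)\ge0$.
\end{lemma}
\begin{proof}
For every leaf $j$,
\[
\frac{\partial H_p}{\partial p_j}=\sum_{\emptyset\ne c\preceq j}u_{c^-}\tau_c-\Lambda u_j,\qquad
\tau_c=K-\frac{3i(c)+p_c}B-\frac1B\sum_{i\le i(c)}\psi(\zeta_{c^-i}),
\]
and $1\le\tau_c\le K+1$ by \eqref{eq:gates}. Suppose first that $\xi_a=0$ for all $a\notin\mathcal N_k$. Let $j$ be leaf number $k+1$, and let $j'$ be a later leaf. Write $ai\preceq j$ and $ai'\preceq j'$, where $a$ is their longest common prefix and $i<i'$.

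The nodes $ai''$ with $i''>i$ lie outside $\mathcal N_k$. Hence $\tau_{ai}-\tau_{ai'}\ge2/B$ and $u_{ai'}=\beta u_a$. Also $j\notin\mathcal N_k$, so $u_j\le\beta u_a$. The terms of the common prefixes cancel, and therefore, for every $p$,
\[
\frac{\partial H_p}{\partial p_j}-\frac{\partial H_p}{\partial p_{j'}}
\ge u_a\Big(\frac2B-\Lambda\beta-D(K+1)\beta\Big)\ge\frac{(\beta/2)^D}B.
\]
Moreover, if $p$ is the unit mass at $j$, then $H_p\ge\partial H_p/\partial p_j\ge1-\Lambda\beta\ge1/2$.

All these functions are uniformly Lipschitz in $\xi$. For $\eta$ small enough, both lower bounds therefore remain strictly positive after integration against a $k$-fresh measure. The first forces $p(\mu)_{j'}=0$, since otherwise moving weight from $j'$ to $j$ would increase the integral in \eqref{eq:F}. The second gives $F_\iota(\mu)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Step 1. Choice of parameters.} Take $N\ge16TR^2/\eta^2$, and let $\mathcal F$ consist of all $F_\iota$. The potentials in Proposition \ref{prop:PL} have uniformly bounded second and third derivatives. By Lemma \ref{lem:LSI}, Assumption \ref{ass:lsi} holds with $\alpha=\lambda/(10\sigma)$ for all sufficiently small $\sigma$. Proposition \ref{prop:smooth} then gives
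\[
\frac L{\sigma\alpha}\le C_DB^{c_0+D/\gamma},
\]
with $c_0$ absolute. Choose $D$ such that $D/(c_0+D/\gamma)>\gamma-\delta$. Given a large $\kappa$, take the largest $B$ for which the right-hand side is at most $\kappa$, and increase $L$ so that $L/(\sigma\alpha)=\kappa$. Then $T\ge\kappa^{\gamma-\delta}+1$.

\emph{Step 2. The optimal value.} Let $x^\circ$ have coordinates $x^\circ_{a,\iota(a)}=2\sqrt{m_a}$, and all other coordinates zero. Then $|x^\circ|^2=4DT\le R^2$ and $U(x^\circ)=2DT$. At $\xi^\iota(x^\circ)$ we have $\zeta_a=2$ and $u_a=1$ for all $a$, so $H_p\le DK-\Lambda$ for every $p$. Test $F_\iota^\sigma$ with the uniform measure on the ball of radius $\sqrt\sigma$ around $x^\circ$. For small $\sigma$, this gives
\[
\inf F_\iota^\sigma\le T(DK+2D-\Lambda)+o_{\sigma\to0}(1)\le-\tfrac34\Lambda T.
\]
On the other hand, $\sigma\KL(\rho|\pi_g)\le\osc g$ for bounded $g$, so $\mathcal G(\rho)\le\frac54\Lambda T$. Thus $F_\iota(\mu)\ge0$ implies $\mathcal E(\mu)>\frac12\mathcal G(\rho)$.

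\emph{Step 3. The queries remain fresh.} Draw $\iota$ uniformly, independently of the seed. Run the method against an auxiliary oracle, which answers the $k$-th query with the maximum in \eqref{eq:F} restricted to the first $k$ leaves. In this run, $\mu_{k+1}$ depends only on the seed and on $\iota|_{\mathcal N_k}$. Since $|\varrho|\le2R$,
\[
\mathbb E\int\sum_{a\notin\mathcal N_k}\xi_a^\iota(x)^2\,\mu_{k+1}(\mathrm dx)\le\frac{4R^2}N.
\]
Recall that $n<T$. By Markov's inequality, with probability at least $3/4$ the measure $\mu_{k+1}$ is $k$-fresh for every $k=0,\dots,n$. On this event, Lemma \ref{lem:hide} shows inductively that the auxiliary run coincides with the true run, and that $F_\iota(\mu_{n+1})\ge0$. The same probability bound then holds for at least one fixed $\iota$. Step 2 concludes the proof.
\end{proof}

\section{Smoothness of the hard instances}\label{sec:smooth}
\begin{lemma}\label{lem:derivatives}
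Let $h(\xi)=\sum_{a\in\TT}u_{a^-}k_a(\zeta_a)$, where each $k_a$ is smooth and $k_a'$ vanishes outside $[-2,2]$. Then
\[
|\nabla h|^2\lesssim\sum_au_{a^-}\|k_a\|_{C^1}^2,\qquad\|\nabla^2h\|\lesssim\sum_a\|k_a\|_{C^2}.
\]
\end{lemma}
\begin{proof}
Let $\mathbf e_a$ be the coordinate vectors. Differentiating \eqref{eq:u} gives
\[
\nabla\zeta_a=\frac{\mathbf e_a}{\sqrt{m_au_{a^-}}}-\frac{\zeta_a}2\nabla\log u_{a^-},\qquad
\nabla\log u_a=\vartheta_a\nabla\log u_{a^-}+\frac{z'(\zeta_a)}{z(\zeta_a)}\frac{\mathbf e_a}{\sqrt{m_au_{a^-}}},
\]
where $\vartheta_a=1-\zeta_az'(\zeta_a)/(2z(\zeta_a))\in[\frac12,\frac32]$. Hence $\partial_c\log u_a=0$ unless $c\preceq a$, in which case
\begin{equation}\label{eq:dlog}
|\partial_c\log u_a|\le\frac{2^D}{z(\zeta_c)\sqrt{m_cu_{c^-}}}\le\frac{2^{D+1}}{\beta\sqrt{m_cu_{c^-}}}.
\end{equation}
The last bound also holds for $|\partial_c\zeta_a|$ where $|\zeta_a|\le2$. Differentiating once more and using these estimates, we get
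\[
\|\nabla^2\log u_a-\vartheta_a\nabla^2\log u_{a^-}\|\lesssim1/u_{a^-}.
\]
Since $\vartheta_a\le3/2$, iterating costs no further power of $B$. Thus $\|\nabla^2\log u_a\|\lesssim1/u_{a^-}$, and $\|\nabla^2\zeta_a\|\lesssim1/u_{a^-}$ where $|\zeta_a|\le2$. The product rule now gives the Hessian bound.

For $c\preceq a$ we have $u_{a^-}\le u_{c^-}$, and so
\[
\big|\partial_c\big(u_{a^-}k_a(\zeta_a)\big)\big|\lesssim\|k_a\|_{C^1}\sqrt{u_{a^-}/m_c}.
\]
There are at most $2m_c$ nodes $a\succeq c$. By Cauchy--Schwarz, $|\partial_ch|^2\lesssim\sum_{a\succeq c}u_{a^-}\|k_a\|_{C^1}^2$. Summing over $c$ counts each $a$ at most $D$ times.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:smooth}]
Put $h_p=H_p\circ\xi^\iota$, and regard each $u_a$ as a function of $x$ through $\xi^\iota$. Lemma \ref{lem:derivatives} and \eqref{eq:H} give $\|\nabla^2h_p\|\lesssim1$, which is the required bound in the space variable. They also give
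\begin{equation}\label{eq:Q}
|\nabla(h_p-h_{p'})(x)|^2\lesssim Q(x)\coloneqq\sum_au_{a^-}(x)(p_a-p_a')^2,\qquad\sup Q\lesssim T\inf Q.
\end{equation}

Let $X\sim\mu$ and $X'\sim\mu'$, let $\mu_t$ be the law of $(1-t)X+tX'$, and take $p=p(\mu)$, $p'=p(\mu')$. By subdividing this segment and using the triangle inequality, it suffices to treat the case where $\|X'-X\|_{L^r}$ is small. The functions $u_a$ are Lipschitz and bounded away from zero. We may therefore assume that $\int u_a\dd\mu_t\le2\int u_a\dd\mu$ for all $a$ and $t$. With $q^2=\int Q\dd\mu$, it follows that $\int Q\dd\mu_t\le2q^2$.

The optimality of $p$ and $p'$, and the quadratic term in \eqref{eq:H}, imply
\[
\int(h_p-h_{p'})\dd\mu\ge\frac{q^2}{2B},\qquad\int(h_p-h_{p'})\dd\mu'\le0.
\]
Let $r'\in[2,\infty]$ be conjugate to $r$. By \eqref{eq:Q}, H\"older's inequality, and interpolation between $L^2$ and $L^\infty$,
\[
q^2\lesssim\sup_t\big\|\sqrt Q\big\|_{L^{r'}(\mu_t)}\|X'-X\|_{L^r}\lesssim T^{1/r-1/2}\,q\,\|X'-X\|_{L^r}.
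\]
Consequently,
\[
\|\nabla(h_p-h_{p'})\|_\infty\lesssim\sqrt T\,q\lesssim T^{1/r}\|X'-X\|_{L^r}.
\]
For $r=2$ we also obtain $\|\nabla(h_p-h_{p'})(X)\|_{L^2}\lesssim q\lesssim\|X'-X\|_{L^2}$. Since $\nabla_\mu F_\iota(\mu)=T\nabla h_{p(\mu)}$, both assertions follow.
\end{proof}

\section{The Polyak--\L ojasiewicz inequality on the tree}\label{sec:PL}
Add $|\xi|^2/2$ to a convex combination of the functions $TH_p$. By \eqref{eq:H}, the result has, up to a constant, the form
\begin{equation}\label{eq:V}
V(\xi)=\frac{|\xi|^2}2+\sum_{a\in\TT}u_{a^-}k_a(\zeta_a),\qquad k_a=v_az-b_a\psi.
\end{equation}
Here, for some nonnegative leaf weights $P$ with sum $T$,
\[
b_a=P_{\ge a}/B,\qquad v_a\in[0,KP_a]\ \text{ if }|a|<D,\qquad v_a=-\Lambda P_a\ \text{ if }|a|=D.
\]
We first work on the compact set
\[
\Omega=\{\xi:\zeta_a\in I\text{ for all }a\in\TT\},\qquad I=[-\epsilon/2,2].
\]
The argument is a backward induction, similar to the performance difference arguments of dynamic programming. The difficulty is to avoid losing a power of $B$ at every level.

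\begin{lemma}\label{lem:tree}
The function $V$ has a unique minimizer on $\Omega$, and $V-\min_\Omega V\lesssim|\nabla V|^2$ on $\Omega$.
\end{lemma}
\begin{proof}
\emph{Step 1. A recursion.} Write $z_a=z(\zeta_a)$ and
\[
h_a(\zeta;t)=\frac{m_a}2\zeta^2+tz(\zeta)-b_a\psi(\zeta).
\]
Set $f_a=0$ for leaves, and define recursively
\[
t_c=v_c+f_c,\qquad f_a=\sum_{c^-=a}h_c(\zeta_c;t_c).
\]
Then $f_a$ depends only on $(\zeta_c)_{c\succ a}$. Since $\xi_c^2=m_cu_{c^-}\zeta_c^2$, we have $V=f_\emptyset$. Let $f_a^*$ and $t_a^*$ be the minima over $\Omega$. Put $\Delta_a=f_a-f_a^*$ and $h_a^*=h_a(\cdot;t_a^*)$. As $z>0$, we have $f_a^*=\sum_{c^-=a}\min_Ih_c^*$. Therefore
\begin{equation}\label{eq:recursion}
\Delta_a=\sum_{c^-=a}\Gamma_c,\qquad\Gamma_c=h_c^*(\zeta_c)-\min_Ih_c^*+z_c\Delta_c.
\end{equation}

We have $\sum_{c\succ a}m_c\le Dm_a$ and $\sum_{c\succ a}b_c\le DP_a$. Hence \eqref{eq:gates} gives, on $\Omega$,
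\begin{equation}\label{eq:t}
-2\Lambda P_a\le t_a^*\le t_a\le2Dm_a+2DKP_a,\qquad\Delta_a\le3\Lambda(m_a+P_a).
\end{equation}
Setting all $\zeta_c$, $c\succ a$, equal to $0$, or all equal to $2$, shows that
\[
t_a^*\le\min\{DKP_a,\ 2Dm_a+(DK-\Lambda)P_a\}\le m_a/4.
\]
For the last inequality, use the first entry if $P_a\le m_a/(4DK)$ and the second otherwise. On $I$ we have $-2\le z''\le0$ and $\psi''\le0$, so $(h_a^*)''\ge m_a/2$. Let $\zeta_a^*$ be the unique minimizer of $h_a^*$ on $I$. By \eqref{eq:recursion}, $\Delta_\emptyset=0$ exactly when $\zeta=\zeta^*$. This proves uniqueness.

Define the slopes $s_a=\partial_\zeta h_a(\zeta_a;t_a)$, which satisfy
\begin{equation}\label{eq:slope}
(h_a^*)'(\zeta_a)=s_a-z'(\zeta_a)\Delta_a.
\end{equation}
Finally, set $S_a=0$ for leaves, and $S_a=\sum_{c^-=a}(s_c^2/m_c+z_cS_c)$ otherwise.

\emph{Step 2. An estimate at one node.} Let $\omega_a=1+\min\{1,P_a/m_a\}P_a/b_a$, with $\omega_a=1$ if $P_a=0$. We claim that
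\begin{equation}\label{eq:node}
\Gamma_a\le15\Lambda^{3/2}\sqrt{\omega_a}\,\big(|s_a|+\sqrt{z_a}\,\Delta_a\big).
\end{equation}
We drop the index $a$. Convexity of $h^*$ and \eqref{eq:slope} give
\begin{equation}\label{eq:convex}
\Gamma\le3|s|+\big((\zeta^*-\zeta)_++z\big)\Delta\le3|s|+(\zeta_+^*+2z)\Delta,
\end{equation}
where we used $\zeta\ge-\epsilon/2\ge-z$. If $|s|>m+P$, then $\Delta\le3\Lambda|s|$ by \eqref{eq:t}, and \eqref{eq:node} follows. Suppose from now on that $|s|\le m+P$. It suffices to prove
\begin{equation}\label{eq:mismatch}
(\zeta_+^*)^2\le24\Lambda^3\omega z.
\end{equation}
This is clear if $\zeta^*\le0$. It is also clear if $\zeta>1/2$, since then $z\ge1/2$. In the remaining case, \eqref{eq:gates} and \eqref{eq:t} yield
\begin{equation}\label{eq:push}
\frac b{2z}\le b\psi'(\zeta)=m\zeta+tz'(\zeta)-s\le\Lambda(m+P).
\end{equation}
If $P\ge m$, this gives $1\le4\Lambda zP/b\le4\Lambda\omega z$, which implies \eqref{eq:mismatch}.

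If $P<m$, then \eqref{eq:push} gives $b/m\le4\Lambda z$, and hence $(P/m)^2\le\omega b/m\le4\Lambda\omega z$. Since $\zeta^*>0$, we have $(h^*)'(\zeta^*)\le0$. Multiplying by $\zeta^*$ and using \eqref{eq:gates} and \eqref{eq:t}, we get $m(\zeta^*)^2\le2\Lambda P\zeta^*+b$. Thus
\[
(\zeta^*)^2\le4\Lambda^2(P/m)^2+2b/m\le24\Lambda^3\omega z,
\]
as required.

\emph{Step 3. Summing over siblings.} Fix a non-leaf node $a$, and put $m=m_a/B$. For a child $c$ of $a$,
\[
\omega_c-1\le\frac{2BP_c}{m+P_{\ge c}}\le2B\log\frac{m+P_{\ge c}}{m+P_{\ge c}-P_c}.
\]
The logarithms telescope, so
\[
\sum_{c^-=a}\omega_c\le B\big(1+2\log(1+T)\big)\le B\Lambda.
\]
This is where we use that each leaf acts on the left siblings of its ancestors. By \eqref{eq:recursion}, \eqref{eq:node} and Cauchy--Schwarz,
\[
\frac{\Delta_a^2}{m_a}\le450\Lambda^4\sum_{c^-=a}\Big(\frac{s_c^2}{m_c}+z_c\frac{\Delta_c^2}{m_c}\Big).
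\]
The factor $B$ has cancelled against $m_a=Bm_c$. Induction from the leaves gives
\begin{equation}\label{eq:A}
\Delta_a^2/m_a\le AS_a,\qquad A\coloneqq(450\Lambda^4)^D\lesssim1.
\end{equation}

\emph{Step 4. A linear bound.} Strong convexity of $h_c^*$, \eqref{eq:slope} and \eqref{eq:A} give
\[
\Gamma_c\le\frac{(h_c^*)'(\zeta_c)^2}{m_c}+z_c\Delta_c\le\frac{2s_c^2}{m_c}+2AS_c+z_c\Delta_c.
\]
Since $z_c\ge\beta/2$, it follows that $\Delta_a\le(4A/\beta)S_a+\sum_{c^-=a}z_c\Delta_c$. A second induction yields $\Delta_a\le(D-|a|)(4A/\beta)S_a$. In particular,
\[
V-\min_\Omega V=\Delta_\emptyset\lesssim S_\emptyset=\sum_{a\in\TT}\frac{u_{a^-}s_a^2}{m_a}.
\]

\emph{Step 5. Return to Euclidean coordinates.} By the chain rule,
\[
u_{a^-}s_a=\frac{\partial V}{\partial\zeta_a}=\sqrt{m_au_{a^-}}\,\partial_aV+\frac{z'(\zeta_a)}{2z_a}\sum_{c\succ a}\xi_c\,\partial_cV.
\]
On $\Omega$ we have $\sum_{c\succ a}\xi_c^2\le4Dm_au_a$. Hence
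\[
\frac{u_{a^-}s_a^2}{m_a}\le2|\partial_aV|^2+\frac{2D}{z_a}\sum_{c\succ a}|\partial_cV|^2.
\]
Summing over $a$ gives $S_\emptyset\le(2+4D^2/\beta)|\nabla V|^2\lesssim|\nabla V|^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:PL}]
If $|\nabla U(x)|\ge R$, then \eqref{eq:R} and the inequality $0\le2U\le|\nabla U|^2$ give
\[
W(x)-\min W\le U(x)+R^2/2\le|\nabla U(x)|^2\le4|\nabla W(x)|^2.
\]
In particular, $W$ has no critical point in this region.

Suppose now that $|\nabla U(x)|<R$. Then $|x|<R$, so $\varrho$ is the identity near $x$. All coordinates of $x$ exceed $-\epsilon_0$, so $\xi=\xi^\iota(x)$ satisfies $\zeta_a\ge-\epsilon/2$ for all $a$. After subtracting a constant from $W$,
\[
W(x)=V(\xi)+\sum_aw(\xi_a)+\sum_{i\text{ not selected by }\iota}\Big(\frac{x_i^2}2+w(x_i)\Big),
\]
with $V$ as in \eqref{eq:V}. Direct differentiation gives
\begin{equation}\label{eq:partial}
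\partial_aV=\xi_a+\sqrt{\frac{u_{a^-}}{m_a}}\,k_a'(\zeta_a)+\sum_{c\succ a}u_{c^-}\Big(k_c(\zeta_c)-\frac{\zeta_c}2k_c'(\zeta_c)\Big)\partial_a\log u_{c^-}.
\end{equation}

Suppose that $\zeta_a\le0$. Then $\psi'(\zeta_a)\ge B^3$, so $k_a'(\zeta_a)\le(K-B^2)P_a$. By \eqref{eq:gates}, \eqref{eq:dlog} and $u_{c^-}\le u_a$, the sum in \eqref{eq:partial} is at most
\[
2^D\sqrt{\frac{u_{a^-}}{m_a}}\sum_{c\succ a}(2|v_c|+Kb_c)\le3\cdot2^D\Lambda P_a\sqrt{\frac{u_{a^-}}{m_a}}.
\]
For large $B$ we conclude that $\partial_aV\le\xi_a\le0$. Convexity gives $w(\xi_a)\le\xi_aw'(\xi_a)$, and $w'\le0$. Therefore
\[
|\partial_aV+w'(\xi_a)|^2\ge|\partial_aV|^2+2w(\xi_a).
\]
This inequality is trivial when $\zeta_a>0$.

Let $\bar\xi\in\Omega$ correspond to $\bar\zeta_a=\min\{\zeta_a,2\}$. The functions $z$ and $\psi$ are constant on $[2,\infty)$. Thus all $u_a$ are unchanged, and by \eqref{eq:partial} the sum in \eqref{eq:V} has the same value and gradient at $\xi$ and $\bar\xi$. Its partial derivatives vanish in the modified coordinates. Hence
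\[
|\nabla V(\xi)|^2-|\nabla V(\bar\xi)|^2=|\xi|^2-|\bar\xi|^2=2\big(V(\xi)-V(\bar\xi)\big)\ge0.
\]
Each unselected coordinate contributes a $1$-strongly convex function with minimum $0$. Combining these facts, we obtain
\[
W(x)\ge V(\bar\xi),\qquad|\nabla W(x)|^2\ge|\nabla V(\bar\xi)|^2+2\big(W(x)-V(\bar\xi)\big).
\]
Lemma \ref{lem:tree} now gives $0\le W(x)-\min_\Omega V\lesssim|\nabla W(x)|^2$.

The function $W$ is coercive, so it has a global minimizer, and every minimizer lies in $\{|\nabla U|<R\}$. At such a point, the last estimates show that $W=\min_\Omega V$, that $\xi=\bar\xi$ is the minimizer of $V$ on $\Omega$, and that the unselected coordinates vanish. This proves both uniqueness and the P\L{} inequality.
\end{proof}

\section{An additional lemma}
The following is a version of the low-temperature result of \cite{CS} that is uniform over a class of potentials. We do not need the sharp constant.

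\begin{lemma}\label{lem:LSI}
Let $W\in C^3(\R^d)$ have a unique minimizer. Suppose that $|\nabla W|^2\ge2\lambda(W-\min W)$ and $\|\nabla^2W\|,\|\nabla^3W\|\le M$. There is $\sigma_0=\sigma_0(d,\lambda,M)>0$ such that, for $\sigma\le\sigma_0$, the measure $\pi\propto e^{-W/\sigma}$ satisfies the LSI with constant $\lambda/(10\sigma)$.
\end{lemma}
\begin{proof}
We may assume that $\min W=W(0)=0$. The P\L{} inequality implies $W(x)\ge\lambda|x|^2/2$; see \cite{OV,KNS}. Hence $|\nabla W(x)|\ge\lambda|x|$ and $\nabla^2W(0)\succeq\lambda$. Put $r_0=\lambda/(4M)$. Then $\nabla^2W\succeq\lambda/2$ on the ball $\mathbb B$ of radius $2r_0$ about $0$. Below, $\sigma$ is small depending only on $d,\lambda,M$. In particular, $\int e^{-W/\sigma}\dd x\le1$ and $\pi(\mathbb B)\ge1/2$. We write $\mathcal D(f)=\int|\nabla f|^2\dd\pi$.

Let $g$ be bounded and Lipschitz, with $g=0$ on $\{|x|\le r_0\}$. Identify $\pi$ with its density and set $v=g\sqrt\pi$. Integration by parts gives
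\[
\mathcal D(g)=\int|\nabla v|^2+\Big(\frac{|\nabla W|^2}{4\sigma^2}-\frac{\Delta W}{2\sigma}\Big)v^2\dd x
\ge\int|\nabla v|^2+\frac{|\nabla W|^2}{8\sigma^2}v^2\dd x.
\]
In particular,
\begin{equation}\label{eq:outer}
\int g^2\dd\pi\le\frac{8\sigma^2}{\lambda^2r_0^2}\mathcal D(g).
\end{equation}
The Euclidean LSI \cite[Theorem 8.14]{LL} implies that, for every $s>0$,
\[
\int v^2\log\frac{v^2}{\|v\|_2^2}\dd x\le s\|\nabla v\|_2^2+\frac d2\log\Big(\frac1s\Big)\|v\|_2^2.
\]
We take $s=\sigma/\lambda$ and use $W\le|\nabla W|^2/(2\lambda)$ and \eqref{eq:outer}. This gives
\begin{equation}\label{eq:outerLSI}
\Ent_\pi(g^2)\le\frac\sigma\lambda\|\nabla v\|_2^2+\int\Big(\frac W\sigma+\frac d2\log\frac\lambda\sigma\Big)v^2\dd x\le\frac{5\sigma}\lambda\mathcal D(g).
\end{equation}

Now let $f$ be bounded and Lipschitz, and let $f_0$ be $f$ minus its $\pi$-average over $\mathbb B$. By the Bakry--\'Emery criterion, $\pi$ conditioned on $\mathbb B$ satisfies the LSI with constant $\lambda/(2\sigma)$. The corresponding Poincar\'e inequality is
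\begin{equation}\label{eq:inner}
\int_{\mathbb B}f_0^2\dd\pi\le\frac{2\sigma}\lambda\mathcal D(f).
\end{equation}
Choose smooth $\varphi_1,\varphi_2$ with $\varphi_1^2+\varphi_2^2=1$, where $\varphi_1$ is supported in $\mathbb B$ and equals $1$ on $\{|x|\le r_0\}$. Put $f_i=\varphi_if_0$. By \eqref{eq:inner},
\[
\mathcal D(f_1)+\mathcal D(f_2)=\mathcal D(f)+\int f_0^2\big(|\nabla\varphi_1|^2+|\nabla\varphi_2|^2\big)\dd\pi\le2\mathcal D(f).
\]
The LSI on $\mathbb B$ and $\pi(\mathbb B)\ge1/2$ give $\Ent_\pi(f_1^2)\le\frac{4\sigma}\lambda\mathcal D(f_1)+\int_{\mathbb B}f_0^2\dd\pi$. The function $f_2$ satisfies \eqref{eq:outer} and \eqref{eq:outerLSI}.

Rothaus' lemma \cite[Lemma 5.1.4]{BGL} states that $\Ent_\pi(f^2)\le\Ent_\pi(f_0^2)+2\int f_0^2\dd\pi$. Since entropy is subadditive, we conclude that
\[
\Ent_\pi(f^2)\le\Ent_\pi(f_1^2)+\Ent_\pi(f_2^2)+2\int(f_1^2+f_2^2)\dd\pi\le\frac{20\sigma}\lambda\mathcal D(f).\qedhere
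\]
\end{proof}

\end{document}
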